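# A Short Proof of the Existence Theorem for Robust Reward Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward design, a *leader* spends a limited budget on rewards that steer a *follower* through a Markov decision process. Wu, Ma, Fu, and Han showed that a robust solution, called an optimal interior-point allocation, exists exactly when the leader can reach her optimal payoff with some budget left over. We give a short proof of this theorem. It consists of choosing a minimal cover of the admissible allocations by best-response regions and applying one inequality, with no estimates or case distinctions. The same cover proves their second existence theorem, on robustness to tie-breaking, in two sentences.

## 1 Introduction and Background

Reward design is a game in which a leader first adds rewards to an environment and a follower then optimizes against them. For example, a network defender may place attractive decoys to draw an attacker away from real targets. An allocation that is optimal in the model can be fragile in practice. The attacker may be indifferent between a decoy and a real target, so that a different tie-breaking rule or a small misperception ruins the defense.

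Wu et al. (2024) address this with *optimal interior-point allocations*, under which a response that is optimal for the leader remains a best response after every small change in the allocation. They prove that such allocations tolerate adversarial tie-breaking, misperceived rewards, and bounded rationality. Their main theorem determines when such an allocation exists.

Their proof constructs the allocation by perturbing an optimal one. It must therefore keep every step small relative to the payoff gaps between deterministic policies, and it treats the remaining ties in separate cases. We avoid both tasks by looking for a suitable *region* of allocations. Once redundant regions are discarded, every remaining region has an interior point, and it only remains to find one that is optimal for the leader.

**Main results.** This paper proves the following.

- Every admissible allocation has a best response whose region has an admissible interior point (Proposition 3).
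- An optimal interior-point allocation exists if and only if some optimal allocation leaves budget unspent (Theorem 4). This is Theorem 14 of Wu et al.
- An optimal interior-point allocation exists whenever some optimal allocation is robust to tie-breaking (Theorem 5). This is Theorem 15 of Wu et al.

The only outside result used is that a solvable linear program in standard form has a solution at one of its finitely many vertices.

## 2 Related Work

**Reward design.** The model and both theorems are due to Wu et al. (2024), whose proofs are the only earlier ones we know. The idea of raising all allocated rewards by the same amount is also theirs. Our numbering and comparisons refer to their June 2024 preprint, and we have not examined the proofs in the 2025 journal version. Appendix A compares the two arguments.

**Stackelberg games.** Von Stengel and Zamir (2010) use best-response regions with nonempty interior to determine the payoff that a leader can guarantee in a bimatrix game. See also the account in Leonardos and Melolidakis (2016, Section 2.1). Proposition 3 is a form of the known geometric fact behind that analysis, namely that such regions cover the leader's strategy set. We prove it in full.

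**Partially observable MDPs.** Exact algorithms for these models prune a piecewise-linear value function to a minimal set of pieces, each of which has a nonempty *witness region* (Cassandra et al., 1997, Section 3). Our minimal cover is the same device.

**Contracts.** Giving an agent a share of the principal's payoff is a standard way to align their incentives. See, for instance, Dütting et al. (2020, Proposition A.4). Inequality (4) below is the usual revealed-preference comparison for such a change. Our contribution is the observation that this comparison and a minimal cover together replace the whole perturbation analysis.

## 3 Preliminaries

### 3.1 Reward design for MDPs

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $\mathcal T$, reward $r$, discount factor $\gamma\in(0,1]$, and initial distribution $\rho$. The leader has a nonempty set of states $\mathcal S_d=\{s_1,\dots,s_K\}$ and a budget $C>0$. Positivity of $C$ is implicit in Wu et al., and both theorems are false without it (Appendix A.2). The set of *admissible* allocations is
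$$\mathcal X=\{x\in\mathbb R^K\mid x\succeq0,\ \mathbf 1^Tx\le C\}.$$

For $x\in\mathbb R^K$, the follower's reward is $r_2^x(s_i,a)=r(s_i,a)+x_i$ on $\mathcal S_d$ and $r_2^x(s,a)=r(s,a)$ elsewhere. The leader's reward $r_1(s,a)$ is $1$ on $\mathcal S_d$ and $0$ elsewhere. Consequently,
$$r_2^{x+\epsilon\mathbf 1}=r_2^x+\epsilon r_1. \tag{1}$$

### 3.2 Formulation via the occupancy measure

A policy is represented by its occupancy measure, which lists the expected discounted number of visits to each state-action pair. These measures form the polyhedron
$$\mathcal M=\Big\{m\succeq0\ \Big|\ \sum_a m(s,a)=\rho(s)+\gamma\sum_{s',a'}\mathcal T(s',a',s)\,m(s',a')\ \text{ for all }s\Big\}.$$
The leader earns $\langle r_1,m\rangle$ and the follower earns $\langle r_2^x,m\rangle$. Writing $\mathsf{BR}(x)=\arg\max_{m\in\mathcal M}\langle r_2^x,m\rangle$, the reward design problem is
$$\text{maximize }\ \langle r_1,m\rangle\qquad\text{subject to }\ x\in\mathcal X,\quad m\in\mathsf{BR}(x). \tag{2}$$
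Let $v_1^\star$ be its value. If $(x^\star,m^\star)$ solves (2), both $x^\star$ and $m^\star$ are called *optimal*.

As in Wu et al., the problem is understood to be well posed: each admissible allocation has a best response, and (2) has a solution. For $\gamma<1$ this is automatic by compactness. The discount factor plays no further role in our proofs.

### 3.3 Allocation regions

**Definition 1** (Wu et al., Definitions 4 and 5). The *allocation region* of $m\in\mathcal M$ is
$$\mathcal P_m=\{x\in\mathbb R^K\mid m\in\mathsf{BR}(x)\}.$$
An *interior-point allocation* of $\mathcal P_m$ is a point of $\mathcal X$ that lies in the interior of $\mathcal P_m$ in $\mathbb R^K$. It is an *optimal interior-point allocation* if $m$ is optimal.

We use two facts about these regions.

- **Each region is closed.** It is defined by the weak inequalities $\langle r_2^x,m-m'\rangle\ge0$ for $m'\in\mathcal M$, which are affine in $x$.
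- **Finitely many regions cover $\mathcal X$.** A polyhedron $\{m\succeq0\mid Am=\rho\}$ has finitely many vertices, and a linear function that attains its maximum on it does so at a vertex (Bertsimas and Tsitsiklis, 1997, Chapter 2). Hence the regions of the vertices of $\mathcal M$ cover $\mathcal X$.

## 4 Choosing an Allocation Region

This section shows how to select a best response whose region has an interior point. We begin with an example in which the choice matters.

### 4.1 Allocation regions may be redundant

**Example 2.** Let $\mathcal S=\{s_0,s_1,s_2\}$, $\mathcal S_d=\{s_1,s_2\}$, $r=0$, and $\gamma=1/2$. The follower starts at $s_0$ and has three actions. From $s_0$, the first leads to $s_1$, the second to $s_2$, and the third to either with equal probability. The states $s_1$ and $s_2$ are absorbing under every action.

If the follower enters $s_1$ with probability $p$, he earns $px_1+(1-p)x_2$ and the leader earns $1$. Thus every occupancy measure is optimal. Its region is $\{x_1\ge x_2\}$ if $p=1$, $\{x_1\le x_2\}$ if $p=0$, and the line $\{x_1=x_2\}$ otherwise.

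The line has no interior, but it is not needed to cover $\mathcal X$. Each half-plane also occurs many times, because the action taken at an absorbing state is irrelevant. A minimal cover keeps one copy of each half-plane and nothing else.

### 4.2 Allocation regions of a minimal cover

The same pruning works for every MDP.

**Proposition 3.** *For every $y\in\mathcal X$, there is $m\in\mathsf{BR}(y)$ such that $\mathcal P_m$ has an interior-point allocation.*

*Proof.* Since $C>0$, the simplex $\mathcal X$ is the closure of its interior $\mathcal X^\circ$. Choose a smallest finite set $\mathcal N\subseteq\mathcal M$ whose regions cover $\mathcal X^\circ$. The union of these regions is closed, so it contains $\mathcal X$. Pick $m\in\mathcal N$ with $y\in\mathcal P_m$. The set
$$U=\mathcal X^\circ\setminus\bigcup_{m'\in\mathcal N\setminus\{m\}}\mathcal P_{m'}$$
is open, and it is nonempty because $\mathcal N$ is smallest. It lies in $\mathcal P_m$ because the regions of $\mathcal N$ cover $\mathcal X^\circ$. Every point of $U$ is therefore an interior-point allocation of $\mathcal P_m$. $\square$

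## 5 Existence of Optimal Interior-Point Allocations

By Proposition 3, it is enough to find an admissible allocation whose best responses are all optimal for the leader. Both existence theorems follow this way.

### 5.1 The role of the budget

The largest amount of budget that an optimal allocation can leave unspent is the value of
$$\text{maximize }\ C-\mathbf 1^Tx\qquad\text{subject to }\ x\in\mathcal X,\quad m\in\mathsf{BR}(x),\quad\langle r_1,m\rangle=v_1^\star. \tag{3}$$

**Theorem 4** (Wu et al., Theorem 14). *An optimal interior-point allocation exists if and only if (3) has a positive value, that is, if and only if some optimal allocation $x^\star$ satisfies $\mathbf 1^Tx^\star<C$.*

*Proof.* (Sufficiency) Let $(x^\star,m^\star)$ solve (2) with $\mathbf 1^Tx^\star<C$. Spread the unspent budget evenly by setting
$$\epsilon=(C-\mathbf 1^Tx^\star)/K>0,\qquad y=x^\star+\epsilon\mathbf 1\in\mathcal X.$$
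For any $m\in\mathsf{BR}(y)$, identity (1) and $m^\star\in\mathsf{BR}(x^\star)$ give
$$\epsilon\,\langle r_1,m-m^\star\rangle=\langle r_2^{y},m-m^\star\rangle+\langle r_2^{x^\star},m^\star-m\rangle\ \ge\ 0. \tag{4}$$
So $(y,m)$ is feasible for (2) with value at least $v_1^\star$, and $m$ is optimal. This holds for every best response to $y$, so Proposition 3 yields an optimal interior-point allocation.

(Necessity) Let $x$ be an interior-point allocation of $\mathcal P_m$, where $m$ is optimal. For small $t\in(0,1)$, the point $(1-t)x$ lies in $\mathcal P_m\cap\mathcal X$. It is thus an optimal allocation, and it spends at most $(1-t)C<C$. $\square$

### 5.2 Necessity for robustness to tie-breaking

Let $\mathsf{OptiVal}(x)$ and $\mathsf{PessVal}(x)$ be the largest and smallest values of $\langle r_1,m\rangle$ over $m\in\mathsf{BR}(x)$. These are the leader's payoffs under favorable and adversarial tie-breaking.

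**Theorem 5** (Wu et al., Theorem 15). *Suppose that $\mathsf{OptiVal}(x^\star)=\mathsf{PessVal}(x^\star)=v_1^\star$ for some $x^\star\in\mathcal X$. Then there is an optimal interior-point allocation.*

*Proof.* By hypothesis, every best response to $x^\star$ is optimal. Apply Proposition 3 with $y=x^\star$. $\square$

The allocation $y$ in the proof of Theorem 4 satisfies the hypothesis of Theorem 5. The following three conditions are therefore equivalent:

1. Some optimal allocation leaves budget unspent.
2. Some admissible allocation earns $v_1^\star$ under every tie-breaking rule.
3. An optimal interior-point allocation exists.

## 6 Conclusions

The existence theorems of Wu et al. rest on two independent observations. First, every region in a minimal cover has an admissible interior point. Second, spreading unspent budget evenly adds a positive multiple of the leader's reward to the follower's, which cannot lower the leader's payoff. Only the second observation uses the form of $r_1$, so Theorem 5 and the necessity part of Theorem 4 hold for an arbitrary leader's reward with the same proofs.

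## A Remarks on the existence theorems

The proofs above do not depend on this appendix.

### A.1 Comparison with the original proofs

Appendix E.1 of Wu et al. proves Theorem 4 using three auxiliary lemmas, three payoff-gap constants, step sizes scaled by $1-\gamma$, two successive perturbations, and a case distinction. Their Appendix E.2 proves Theorem 5 with a further perturbation and case distinction. None of this is needed here, because (4) holds for a step of any size and Proposition 3 does not require the interior point to be near $y$.

The shorter route also avoids two steps of the preprint that fail on Example 2.

- Case 2 of their Appendix E.1, which applies to the example, lowers one coordinate and concludes that a single deterministic occupancy measure is strictly best for the follower. No allocation in the example has this property, since actions at the absorbing states are interchangeable.
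- Case 2 of their Appendix E.2 subtracts a positive amount from a coordinate of $x^\star$. In the example, $x^\star=0$ satisfies the hypothesis, and the resulting vector is not admissible.

As Section 5 shows, neither step affects the truth of the theorems.

### A.2 The budget must be positive

Let $C=0$, so that $\mathcal X=\{0\}$ and (3) has value $0$. If the MDP has a single action, its only region is $\mathbb R^K$. Then $0$ is an optimal interior-point allocation, and Theorem 4 fails. In Example 2, the allocation $0$ earns $v_1^\star$ under every tie-breaking rule but is interior to no region, so Theorem 5 fails. Wu et al. use $C>0$ when they apply to $\mathcal X$ a lemma about convex sets with nonempty interior.
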